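\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sech}{sech}
\newcommand{\aC}{\alpha_{\mathbb C}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Exponentially sharp bounds for the average singular value]{Exponentially sharp bounds for the average singular value of a complex Gaussian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 33C45, 41A60, 26A48}
\keywords{Complex Gaussian matrices, average singular value, enveloping series, complete monotonicity, Laguerre unitary ensemble}

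\begin{abstract}
Let $\aC(d)$ be the expected average singular value of a normalized $d\times d$ complex Gaussian matrix, and let $\Delta_d=\aC(d)-\aC(d+1)$. Abreu and Patil enclosed $\Delta_d$ in an interval whose length has order $d^{-4}$, and expanded $\aC(d)$ asymptotically in the terms $d^{-2j}$ and $d^{-2j}\log d$. We determine the sign of the error made by truncating this expansion, for both $\aC(d)$ and $\Delta_d$, in every dimension $d\ge1$ and at every order $M\ne\lfloor\pi d\rfloor$. The truncations are alternately lower and upper bounds for $M<\lfloor\pi d\rfloor$, and the inequalities reverse for $M>\lfloor\pi d\rfloor$. For $\Delta_d$, both signs occur infinitely often at the remaining order. In every dimension this gives an enclosure of $\Delta_d$ that lies strictly inside the earlier one and has length less than $d^{-3/2}e^{-2\pi d}$. The proof rests on an exact integral formula of Binet type. We also show that $\aC(d)$ is completely monotone in $d$, as is every normalized Laguerre unitary moment of order in $(0,1)$ with fixed nonnegative shape.
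\end{abstract}

\maketitle

\section{Introduction}

\subsection{The average singular value and its decrement}

Let $G_d$ be a $d\times d$ matrix whose entries are independent complex Gaussian variables with density $\pi^{-1}e^{-|z|^2}$. We study
\[
\aC(d):=\frac1{d^{3/2}}\,\E\sum_{j=1}^d\sigma_j(G_d),
\qquad
\Delta_d:=\aC(d)-\aC(d+1),
\]
where the $\sigma_j$ are the singular values. The sequence starts at $\aC(1)=\sqrt\pi/2$ and tends to the Marchenko--Pastur value $8/(3\pi)$. Bandeira, Kennedy, and Singer \cite{BKS} conjectured that it decreases, and Hutn\'{\i}k \cite{H1} proved this.

The sharpest estimate we know of that holds in all dimensions is due to Abreu and Patil \cite[Theorem~1]{AP}. Write $\ell_x:=\log x+\gamma+6\log2$, with $\gamma$ Euler's constant, and $H_d:=\sum_{k\le d}1/k$. Their theorem states that, for $d\ge1$,
\begin{equation}\label{eq:AP}
\frac{\ell_d-10/3}{8\pi d^{3/2}(d+1)^{3/2}}
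<\Delta_d<
\frac{H_d+6\log2-10/3}{8\pi d^{3/2}(d+1)^{3/2}}.
\end{equation}
The two sides differ by about $1/(16\pi d^4)$. They also proved \cite[Theorem~4]{AP} that there are unique constants $P_j,Q_j$ such that, for each fixed $M\ge0$,
\begin{equation}\label{eq:expansion}
R_M(d):=\aC(d)-\frac8{3\pi}-\sum_{j=1}^MT_j(d)=O_M\Bigl(\frac{\log d}{d^{2M+2}}\Bigr),
\qquad
T_j(x):=\frac{P_j\log x+Q_j}{x^{2j}}.
\end{equation}
The first three terms are
\begin{equation}\label{eq:T123}
T_1(x)=\frac{\ell_x-\frac{17}6}{16\pi x^2},\qquad
T_2(x)=-\frac{35\,(\ell_x-\frac{367}{84})}{2^{13}\pi x^4},\qquad
T_3(x)=\frac{8547\,(\ell_x-\frac{201689}{42735})}{2^{22}\pi x^6};
\end{equation}
see Subsection~\ref{sec:coefficients}. The constant implied in \eqref{eq:expansion} is not specified, so the expansion by itself gives no inequality in a given dimension. We show that its truncations are themselves bounds, and we find the order at which their pattern breaks down.

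\subsection{Upper and lower bounds of high order}

The truncation of order $M$ for the decrement is
\[
S_M(d):=\sum_{j=1}^M\bigl(T_j(d)-T_j(d+1)\bigr),\qquad S_0(d):=0.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $M\ge0$ be integers, and put $m:=\lfloor\pi d\rfloor$. Then
\begin{align}
(-1)^M\bigl(\Delta_d-S_M(d)\bigr)&>0\qquad\text{if }M<m,\label{eq:below}\\
(-1)^M\bigl(\Delta_d-S_M(d)\bigr)&<0\qquad\text{if }M>m.\label{eq:above}
\end{align}
In particular, $\Delta_d$ is interior to the interval $I_d$ with endpoints $S_{m-2}(d)$ and $S_{m-1}(d)$. For every $d\ge1$, this interval lies strictly between the two bounds in \eqref{eq:AP}, and its length satisfies
\begin{equation}\label{eq:length}
|I_d|<d^{-3/2}e^{-2\pi d}.
\end{equation}
\end{theorem}

The low orders give short formulas. For instance, $S_2(d)<\Delta_d<S_3(d)$ for all $d\ge2$, and these two bounds differ by $O(d^{-7}\log d)$. The same rule holds for $\aC(d)$.

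\begin{corollary}\label{cor:alpha}
With $d$, $M$, $m$ as in Theorem~\ref{thm:main}, the number $(-1)^MR_M(d)$ is positive if $M<m$ and negative if $M>m$. The truncations of orders $m-2$ and $m-1$ enclose $\aC(d)$ and differ by less than $d^{-3/2}e^{-2\pi d}$. In particular, for all $d\ge1$,
\begin{equation}\label{eq:alpha-low}
\frac8{3\pi}+T_1(d)+T_2(d)<\aC(d)<\frac8{3\pi}+T_1(d).
\end{equation}
\end{corollary}

The order $M=m$ cannot be added to either half of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:critical}
Let $\vartheta:=\frac14+\frac{\pi}{e^{2\pi}-1}=0.2558\ldots$. If $d\to\infty$ with $M-\pi d$ bounded, then
\[
(-1)^M\bigl(\Delta_d-S_M(d)\bigr)
=\frac{16(1-e^{-2\pi})}{3\pi^4}\,\frac{e^{-2\pi d}}{d^{3/2}}
\Bigl(\pi d-M-\vartheta+O(d^{-1/2})\Bigr).
\]
At $M=\lfloor\pi d\rfloor$, the left side is negative on a set of dimensions of density $\vartheta$ and positive on a set of density $1-\vartheta$. Moreover, $|I_d|$ has exact order $d^{-3/2}e^{-2\pi d}$.
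\end{proposition}

\subsection{An exact formula for the remainder}

These results come from an analogue of Binet's second formula for $\log\Gamma$. Let $g$ be the solution on $(0,1)$ of
\begin{equation}\label{eq:g}
g''(\theta)=\frac{3\pi^2}{4\sin^2\pi\theta}\,g(\theta),
\qquad
g(\theta)\sim\frac{\pi^3}{16}\,\theta^{3/2}\quad(\theta\downarrow0).
\end{equation}
It is convex and positive, and we shall see that it is integrable. For $s>0$ define
\begin{gather*}
U(s):=\int_0^1g(1-\theta)e^{-s\theta}\,d\theta,\qquad
V(s):=\int_0^1g(\theta)e^{-s\theta}\,d\theta,\\
K(s):=\frac{\sqrt{s/\pi}\;U(s)}{4\sinh^2(s/2)},\qquad
\beta(s):=\frac{\pi V(s)}{2U(s)}.
\end{gather*}
Throughout the paper, $X:=2\pi d$ and $c:=32/(3\pi^3)$.

\begin{theorem}\label{thm:binet}
For all integers $d\ge1$, $M\ge0$, and $j\ge1$,
\begin{align}
(-1)^MR_M(d)&=c\int_0^\infty\frac{s^{2M+1}K(s)}{X^{2M}(X^2+s^2)}\Bigl(\log\frac Xs-\beta(s)\Bigr)ds,\label{eq:binet}\\
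(-1)^{j-1}T_j(d)&=\frac c{X^{2j}}\int_0^\infty s^{2j-1}K(s)\Bigl(\log\frac Xs-\beta(s)\Bigr)ds.\label{eq:Tj}
\end{align}
\end{theorem}

The formula explains the threshold. Since $K(s)\sim e^{-s}$, the weight in \eqref{eq:binet} is concentrated near $s=2M$, while the last factor changes sign near $s=2\pi d$.

\subsection{Complete monotonicity}

The inequality $\Delta_d>0$ can also be strengthened to differences of every order, and this holds for a larger family of statistics. For $\nu\ge0$, let $(x_1,\dots,x_d)$ have the Laguerre unitary density, proportional to $\prod_ix_i^\nu e^{-x_i}\prod_{i<j}(x_i-x_j)^2$ on $(0,\infty)^d$. Put
\[
C_{\mu,\nu}(d):=d^{-1-\mu}\,\E\sum_{i=1}^dx_i^\mu,
\]
so that $\aC=C_{1/2,0}$. For integer $\nu$, the $x_i$ are the squared singular values of a $d\times(d+\nu)$ complex Gaussian matrix.

\begin{theorem}\label{thm:cm}
Let $0<\mu<1$ and $\nu\ge0$. There is a positive, continuous, strictly increasing function $\rho$ on $[0,\infty)$ such that
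\[
C_{\mu,\nu}(d)=\rho(0)+\int_0^\infty e^{-dt}\,d\rho(t),\qquad d\ge1.
\]
Consequently, $\sum_{i=0}^k(-1)^i\binom ki C_{\mu,\nu}(d+i)>0$ for all $k\ge0$ and $d\ge1$.
\end{theorem}

\subsection{Application to the little Grothendieck problem}

For the little Grothendieck problem over the unitary group of dimension $d$, the rounding algorithm of \cite{BKS} has approximation ratio $\aC(d)^2$. Squaring the bounds in Corollary~\ref{cor:alpha} determines this ratio to within $O(d^{-3/2}e^{-2\pi d})$. Products of completely monotone sequences are completely monotone, so Theorem~\ref{thm:cm} shows that the ratio is completely monotone in $d$. In particular, each additional dimension lowers the guarantee by less than the previous one did.

\subsection{Related work}

Hutn\'{\i}k's first proof of monotonicity used a relation found by Abreu \cite{Ab}. The case $k=1$ of Theorem~\ref{thm:cm} is due to Hutn\'{\i}k \cite{H1} and to Baslingker and Dan \cite{BD}, who also treat moments of order $\mu\ge1$. The real ensemble is studied in \cite{H2} and is not considered here. The papers \cite{AP,BD,H1} use the recurrence in the dimension obtained by Cunden, Mezzadri, O'Connell, and Simm \cite{CMOS}, which is our starting point too. The hypergeometric function $F$ below is the one whose singularity Abreu and Patil analyze to prove \eqref{eq:expansion}. Their analysis is local, whereas we need all the singularities of $F(e^{-2\pi z})$.

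The model for Theorem~\ref{thm:main} is the work on the Landau constants by Li, Liu, Xu, and Zhao \cite{LLXZ} and by Zhao, Long, and Zhao \cite{ZLZ}. Those constants also satisfy a second-order difference equation, and the signs of their truncation errors follow one pattern at all orders. In our problem every term carries a logarithm, and the pattern reverses at an order that depends on $d$. Writing a remainder as an integral over the singularities of a Borel transform is an established technique; see Boyd \cite{Boyd} and Nemes \cite{Nemes}. The comparison \eqref{eq:comparison} is the simplest form of the sign-change arguments in Karlin's book \cite{Karlin}.

\subsection{Outline of the paper}

Section~\ref{sec:laplace} solves the moment recurrence by a Laplace transform and proves Theorem~\ref{thm:cm}. Section~\ref{sec:binet} continues the Laplace integrand to the imaginary axis and obtains Theorem~\ref{thm:binet}. Section~\ref{sec:main} estimates $K$ and $\beta$ and proves Theorem~\ref{thm:main}. Corollary~\ref{cor:alpha} and Proposition~\ref{prop:critical} are proved in Section~\ref{sec:last}.

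\section{Laguerre moments: Laplace representation and monotonicity}\label{sec:laplace}

Fix $0<\mu<1$ and $\nu\ge0$. Put $Y_d:=d^{1+\mu}C_{\mu,\nu}(d)$ and $Y_0:=0$. The recurrence of \cite[Section~4.2]{CMOS}, in the form recorded in \cite[equation~(2.1)]{H1}, is
\begin{equation}\label{eq:rec}
Y_{d+1}-2Y_d+Y_{d-1}=\frac{\mu(\mu+1)}{d(d+\nu)}\,Y_d,\qquad d\ge1.
\end{equation}

\subsection{Solution of the recurrence}

For $t>0$ define
\begin{equation}\label{eq:phi}
\phi(t):=e^{-\nu t}\,{}_2F_1\Bigl(-\mu,\mu+1;1+\nu;\frac{1}{1-e^{t}}\Bigr).
\end{equation}
The transformations of Pfaff and Euler \cite[15.8.1]{DLMF} give
\begin{align*}
e^{\nu t}\phi(t)&=(1-e^{-t})^{-\mu}\,{}_2F_1(-\mu,\nu-\mu;1+\nu;e^{-t})\\
&=(1-e^{-t})^{1+\mu}\,{}_2F_1(1+\nu+\mu,1+\mu;1+\nu;e^{-t}).
\end{align*}
The second form shows that $\phi>0$. In the first form, the series and its derivative converge at argument $1$, and the sum there is positive by Gauss's formula. Hence $t^\mu\phi(t)$ has a positive limit as $t\downarrow0$, and $\phi'(t)=O(t^{-1-\mu})$. At infinity, $e^{\nu t}\phi(t)\to1$ and $(e^{\nu t}\phi)'=O(e^{-t})$.

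The argument $\zeta=1/(1-e^t)$ in \eqref{eq:phi} satisfies $d\zeta/dt=\zeta(\zeta-1)=1/(4\sinh^2(t/2))$. The hypergeometric equation therefore becomes
\begin{equation}\label{eq:phi-ode}
\phi''+\nu\phi'=\frac{\mu(\mu+1)}{4\sinh^2(t/2)}\,\phi.
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $Z(x):=x(x+\nu)\int_0^\infty e^{-xt}\phi(t)\,dt$ for $x>0$. The ratio $Y_d/Z(d)$ is a positive constant for $d\ge1$.
\end{lemma}

\begin{proof}
For $x>1$, multiply \eqref{eq:phi-ode} by
\[
4\sinh^2(t/2)\,e^{-xt}=e^{-(x-1)t}-2e^{-xt}+e^{-(x+1)t}
\]
and integrate by parts over $(0,\infty)$. The boundary terms are $O(t^{1-\mu})$ at $0$ and exponentially small at infinity. We get
\[
Z(x+1)-2Z(x)+Z(x-1)=\frac{\mu(\mu+1)}{x(x+\nu)}\,Z(x).
\]
Since $Z(x)=O(x)$ as $x\downarrow0$, this also holds at $x=1$ with $Z(0):=0$. Thus $Z(d)$ and $Y_d$ both solve \eqref{eq:rec}, vanish at $d=0$, and are positive at $d=1$.
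\end{proof}

\subsection{Proof of Theorem~\ref{thm:cm}}

Let $\Phi(t):=\phi(t)+\nu\int_0^t\phi$ and $h(t):=t^\mu\Phi(t)$. At infinity, $\Phi$ is bounded and $\Phi'=\phi'+\nu\phi\to0$. Since $2\sinh(t/2)>t$ and $0<\phi\le\Phi$, equation \eqref{eq:phi-ode} gives $\Phi''<\mu(\mu+1)t^{-2}\Phi$. Therefore
\[
\bigl(t^{-2\mu}h'\bigr)'=t^{-\mu}\bigl(\Phi''-\mu(\mu+1)t^{-2}\Phi\bigr)<0.
\]
The function $t^{-2\mu}h'=t^{-\mu}\Phi'+\mu t^{-\mu-1}\Phi$ tends to $0$ at infinity, so it is positive. Hence $h$ increases strictly from $h(0+)>0$. The fractional integral
\[
\rho_0(t):=\frac1{\Gamma(\mu)}\int_0^t(t-s)^{\mu-1}\Phi(s)\,ds
=\frac1{\Gamma(\mu)}\int_0^1(1-y)^{\mu-1}y^{-\mu}h(ty)\,dy
\]
is then positive, continuous, and strictly increasing on $[0,\infty)$, and it is $O(t^\mu)$ at infinity. By the convolution theorem,
\[
\frac{Z(x)}{x^{1+\mu}}=x^{1-\mu}\int_0^\infty e^{-xt}\Phi(t)\,dt
=x\int_0^\infty e^{-xt}\rho_0(t)\,dt
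=\rho_0(0)+\int_0^\infty e^{-xt}\,d\rho_0(t).
\]
Lemma~\ref{lem:laplace} gives the representation, with $\rho$ a positive multiple of $\rho_0$. For $k\ge1$, the alternating sum in the theorem equals $\int_0^\infty e^{-dt}(1-e^{-t})^k\,d\rho(t)>0$. \qed

\section{Proof of Theorem~\ref{thm:binet}}\label{sec:binet}

From now on $\mu=1/2$ and $\nu=0$. Let $F(w):={}_2F_1(-\frac12,-\frac12;1;w)$, which is continuous on the closed unit disc and has $F(1)=4/\pi$. For $\Real z>0$ put
\[
f(z):=\frac{\pi^{3/2}}{2\sqrt2}\,(1-e^{-2\pi z})^{-1/2}F(e^{-2\pi z}).
\]
This is the multiple of $\phi(2\pi z)$ for which $\sqrt z\,f(z)\to1$ as $z\to0$. It has period $i$, and
\begin{equation}\label{eq:f-ode}
f''=\frac{3\pi^2}{4\sinh^2\pi z}\,f.
\end{equation}
Lemma~\ref{lem:laplace}, with the constant fixed by $\aC(d)\to8/(3\pi)$, gives
\begin{equation}\label{eq:alpha-laplace}
\aC(d)=\frac8{3\pi}\sqrt{\frac X\pi}\int_0^\infty e^{-Xz}f(z)\,dz.
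\end{equation}
We will write $\sqrt z\,f(z)$ as an integral over the imaginary axis and substitute the result into \eqref{eq:alpha-laplace}. Values on that axis always mean limits from the right half-plane.

\subsection{Boundary values}

The coefficient in \eqref{eq:f-ode} is even and equals $\frac3{4z^2}-\frac{\pi^2}4+O(z^2)$. The exponents at $0$ are $-1/2$ and $3/2$, and the method of Frobenius gives
\begin{equation}\label{eq:AB}
\sqrt z\,f(z)=A(z)-B(z)\log z,\qquad A(0)=1,\qquad B(z)=\frac{\pi^2}8z^2+O(z^4).
\end{equation}
Here $A$ and $B$ are even power series with real coefficients, and $q(z):=z^{-1/2}B(z)$ also solves \eqref{eq:f-ode}. Solutions of \eqref{eq:f-ode} continue along every path that avoids $i\mathbb Z$. Hence $A$ and $B$ extend holomorphically to the simply connected domain $\mathbb C\setminus\{i\xi:\xi\in\mathbb R,\ |\xi|\ge1\}$.

For $0<\theta<1$, the function $-\frac\pi2\theta^{-1/2}B(i\theta)$ satisfies \eqref{eq:g}, so it equals $g(\theta)$. Taking imaginary parts in \eqref{eq:AB} gives $\Imag\bigl(e^{i\pi/4}f(i\theta)\bigr)=g(\theta)$. By periodicity, $f(i(1-\theta))=\overline{f(i\theta)}$, so the real part of $e^{i\pi/4}f(i\theta)$ is $g(1-\theta)$. Thus
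\begin{equation}\label{eq:boundary}
e^{i\pi/4}f(i\theta)=g(1-\theta)+ig(\theta),
\qquad
e^{i\pi/4}q(i\theta)=-\frac2\pi g(\theta).
\end{equation}
The mean of $f$ over a vertical period is $\pi^{3/2}/(2\sqrt2)$, and this remains true on the imaginary axis by dominated convergence. So \eqref{eq:boundary} yields
\begin{equation}\label{eq:gfacts}
g(1-\theta)\sim\theta^{-1/2}\quad(\theta\downarrow0),
\qquad
\bar g:=\int_0^1g(\theta)\,d\theta=\frac{\pi^{3/2}}4.
\end{equation}
Next, $q(i\theta-i)=\overline{q(i(1-\theta))}=-\frac2\pi e^{i\pi/4}g(1-\theta)$. Comparing with \eqref{eq:boundary}, we find $q(i\theta)-q(i\theta-i)=\frac{2i}\pi f(i\theta)$. By the identity theorem,
\begin{equation}\label{eq:monodromy}
q(z+i)=q(z)+\frac{2i}\pi f(z),\qquad\Real z>0.
\end{equation}

Let $\xi=n+\theta$ with $n\ge1$ an integer and $0<\theta<1$, and write $u(\xi):=g(1-\theta)$ and $v(\xi):=g(\theta)$. Iterating \eqref{eq:monodromy} gives
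\[
B(i\xi)=\frac2\pi\sqrt\xi\,\bigl(-(n+1)v+inu\bigr),
\qquad
A(i\xi)=\sqrt\xi\,(u+iv)+B(i\xi)\Bigl(\log\xi+\frac{i\pi}2\Bigr).
\]
Consequently,
\begin{equation}\label{eq:jumps}
\Imag B(i\xi)=\frac2\pi n\sqrt\xi\;u,
\qquad
\Imag A(i\xi)=\frac2\pi n\sqrt\xi\,\Bigl(u\log\xi-\frac\pi2v\Bigr).
\end{equation}

\subsection{Cauchy's formula}

Put $\varrho(z):=1+\operatorname{dist}(z,i\mathbb Z)^{-1/2}$. The definition of $f$ gives $f=O(\varrho)$ in the right half-plane. The coefficient in \eqref{eq:f-ode} decays exponentially as $\Real z\to\infty$, so Gronwall's inequality gives $q(z)=O(1+|z|)$ in the half-strip $\Real z\ge0$, $|\Imag z|\le1/2$. By \eqref{eq:monodromy}, $q(z)=O((1+|z|)\varrho(z))$ in the whole half-plane. Since $A$ and $B$ are even, both are
\[
O\bigl(|z|^{3/2}\log(2+|z|)\,\varrho(z)\bigr),\qquad|z|\ge1/2.
\]

Let $\Xi$ be $A$ or $B$, and let $z>0$. Integrate $\Xi(\zeta)z^2/\bigl(\zeta(\zeta^2-z^2)\bigr)$ over the boundary of the disc $|\zeta|<N+\frac12$, slit along the two cuts. The sum of the residues is $\Xi(z)-\Xi(0)$. The singularities on the cuts are integrable, and the circle contributes $O(N^{-1/2}\log N)$. Let the integer $N$ tend to infinity. As $\Xi$ is even and real on the real axis, we obtain
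\[
\Xi(z)=\Xi(0)+\frac{2z^2}\pi\int_1^\infty\frac{\Imag\Xi(i\xi)}{\xi(\xi^2+z^2)}\,d\xi.
\]
Together with \eqref{eq:AB} and \eqref{eq:jumps}, this gives
\[
\sqrt z\,f(z)=1+\frac4{\pi^2}\int_1^\infty\frac{\lfloor\xi\rfloor\,z^2}{\sqrt\xi\,(\xi^2+z^2)}\Bigl(u(\xi)\log\frac\xi z-\frac\pi2v(\xi)\Bigr)d\xi.
\]
Insert this into \eqref{eq:alpha-laplace} and substitute $z=\xi s/X$:
\[
R_0(d)=c\int_0^\infty\frac{s\sqrt{s/\pi}}{X^2+s^2}\int_1^\infty\lfloor\xi\rfloor e^{-s\xi}\Bigl(u(\xi)\log\frac Xs-\frac\pi2v(\xi)\Bigr)d\xi\,ds.
\]
The functions $u$ and $v$ have period $1$, and
\begin{equation}\label{eq:sinh}
\sum_{n\ge1}ne^{-ns}=\frac1{4\sinh^2(s/2)}.
\end{equation}
Hence the inner integral equals $\bigl(U(s)\log\frac Xs-\frac\pi2V(s)\bigr)/\bigl(4\sinh^2(s/2)\bigr)$. Since $U,V\le\bar g$, the same computation shows that the double integral converges absolutely, which justifies the interchange. This proves \eqref{eq:binet} for $M=0$.

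Finally, use
\[
\frac1{X^2+s^2}=\sum_{j=1}^M\frac{(-1)^{j-1}s^{2j-2}}{X^{2j}}+\frac{(-1)^Ms^{2M}}{X^{2M}(X^2+s^2)}.
\]
The $j$th term of the sum contributes $d^{-2j}$ times an affine function of $\log d$. The last term contributes $O_M(d^{-2M-2}\log d)$. Uniqueness of the coefficients in \eqref{eq:expansion} now gives \eqref{eq:binet} and \eqref{eq:Tj}. \qed

\subsection{The first coefficients}\label{sec:coefficients}

The term $T_1$ is computed in \cite[equation~(1.17)]{AP}. As in that paper, the later terms are found by substituting \eqref{eq:expansion} into \eqref{eq:rec}. Put $b_k(p):=2\binom p{2k}$, $p_i:=\frac32-2i$, $P_0:=0$, and $Q_0:=8/(3\pi)$. Comparing the terms of order $d^{\,p_j-2}$ gives, for $j\ge2$,
\begin{align*}
4j(j-1)P_j&=-\sum_{i=0}^{j-1}b_{j-i+1}(p_i)P_i,\\
4j(j-1)Q_j&=(4j-2)P_j-\sum_{i=0}^{j-1}\bigl(b_{j-i+1}(p_i)Q_i+b'_{j-i+1}(p_i)P_i\bigr).
\end{align*}
For $j=2$ these read $8P_2=-\frac{35}{64}P_1$ and $8Q_2=-\frac{35}{64}Q_1+\frac{215}{256}P_1$. The cases $j=2,3$ give \eqref{eq:T123}.

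\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Write $E_M(d):=(-1)^M(\Delta_d-S_M(d))$, and put
\[
\lambda:=\log\Bigl(1+\frac1d\Bigr),
\qquad
\varepsilon(s):=e^{-2M\lambda}\,\frac{X^2+s^2}{(X+2\pi)^2+s^2}.
\]
The function $\varepsilon$ is increasing and less than $e^{-2M\lambda}$. Subtracting \eqref{eq:binet} at $d+1$ from \eqref{eq:binet} at $d$ gives
\begin{equation}\label{eq:E}
E_M(d)=c\int_0^\infty\frac{s^{2M+1}K(s)}{X^{2M}(X^2+s^2)}
\Bigl\{(1-\varepsilon(s))\Bigl(\log\frac Xs-\beta(s)\Bigr)-\lambda\varepsilon(s)\Bigr\}ds.
\end{equation}
To find the sign of this integral, we remove monotone factors until only Gamma integrals remain. If $\Psi\ge0$ on $(0,s_0)$ and $\Psi\le0$ on $(s_0,\infty)$, then
\begin{equation}\label{eq:comparison}
\int_0^\infty w\Psi\ge w(s_0)\int_0^\infty\Psi\qquad\text{for nonincreasing }w,
\end{equation}
because $(w-w(s_0))\Psi\ge0$. The inequality reverses for nondecreasing $w$. We also use the standard bounds for the digamma function,
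\begin{equation}\label{eq:psi}
\log x<\psi\bigl(x+\tfrac12\bigr)<\log x+\frac1{24x^2},\qquad x>0.
\end{equation}

\subsection{Estimates for the kernel}

Set $\chi(\theta):=\sqrt\theta\,g(1-\theta)$ for $0<\theta<1$, and $\chi(\theta):=0$ for $\theta\ge1$.

\begin{lemma}\label{lem:g}
The function $\chi$ is nonincreasing, and $(1-\theta)^{3/2}\le\chi(\theta)\le1$ on $(0,1)$. For every nonnegative nonincreasing function $w$,
\begin{equation}\label{eq:cheb}
\int_0^1g(\theta)w(\theta)\,d\theta\le\frac52\,\bar g\int_0^1\theta^{3/2}w(\theta)\,d\theta.
\end{equation}
\end{lemma}

\begin{proof}
The functions $y=\theta^{3/2}$, $(1-\theta)^{-1/2}$, and $\theta^{3/2}(1-\theta)^{-1/2}$ satisfy, respectively,
\[
\frac{y''}y=\frac3{4\theta^2},\qquad\frac3{4(1-\theta)^2},\qquad\frac3{4\theta^2(1-\theta)^2}.
\]
In each case the Wronskian $g'y-gy'$ vanishes at $0$ and has derivative $(g''/g-y''/y)gy$. Since $\pi\theta(1-\theta)<\sin\pi\theta<\pi\min(\theta,1-\theta)$, the ratio $g/y$ increases in the first two cases and decreases in the third. By \eqref{eq:gfacts}, the last two ratios tend to $1$ as $\theta\uparrow1$. This proves the claims about $\chi$. Inequality \eqref{eq:cheb} is Chebyshev's integral inequality for the increasing function $\theta^{-3/2}g$, the function $w$, and the probability measure $\frac52\theta^{3/2}d\theta$.
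\end{proof}

\begin{lemma}\label{lem:beta}
The function $a(s):=\sqrt{s/\pi}\,U(s)$ is increasing, with $1-\frac3{4s}\le a(s)\le1$. The function $\beta$ is bounded and is $O(s^{-2})$ at infinity. Moreover, $\log s+\beta(s)$ is strictly increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $a(s)=\pi^{-1/2}\int_0^\infty y^{-1/2}e^{-y}\chi(y/s)\,dy$. The first assertion follows because $\chi$ is nonincreasing and $1-\frac32\theta\le\chi(\theta)\le1$. By \eqref{eq:cheb}, $V(s)=O(s^{-5/2})$. This gives the second assertion, as $\beta$ is continuous on $[0,\infty)$.

Since $U'<0$, we have $-\beta'\le\frac\pi2|V'|/U$. It therefore suffices to show that $\frac\pi2s|V'(s)|<U(s)$. Apply the Cauchy--Schwarz inequality, then the bounds $y^3e^{-2y}\le27/(8e^3)$ and $y^2e^{-2y}\le e^{-2}$, and then \eqref{eq:cheb} with $w=1/\theta$:
\begin{align*}
\Bigl(s+\frac52\Bigr)s^2V'(s)^2
&\le\bar g\int_0^1g(\theta)\Bigl(s+\frac52\Bigr)(s\theta)^2e^{-2s\theta}\,d\theta\\
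&\le\bar g\int_0^1g(\theta)\Bigl(\frac{27}{8e^3\theta}+\frac5{2e^2}\Bigr)d\theta
\le\bar g^2\Bigl(\frac{45}{8e^3}+\frac5{2e^2}\Bigr)<0.62\,\bar g^2.
\end{align*}
Now $0.62\,(\pi\bar g/2)^2=0.62\,\pi^5/64<3$, so $\frac\pi2s|V'(s)|<\sqrt{3/(s+5/2)}$. On the other hand, Lemma~\ref{lem:g} and $e^{-s\theta}\ge(1-\theta)^s$ give
\[
U(s)\ge\int_0^1\theta^{-1/2}(1-\theta)^{s+3/2}\,d\theta
=\frac{\sqrt\pi\,\Gamma(s+5/2)}{\Gamma(s+3)}>\sqrt{\frac\pi{s+5/2}}.\qedhere
\]
\end{proof}

\subsection{Orders below the threshold}

We prove \eqref{eq:below}. The case $M=0$ is contained in Theorem~\ref{thm:cm}. For $d=1$ we have $m=3$, and \eqref{eq:rec} gives $\Delta_1=\frac{\sqrt\pi}2\bigl(1-\frac{11}{8\sqrt2}\bigr)$. Evaluating \eqref{eq:T123},
\begin{equation}\label{eq:d1}
S_2(1)=0.024534\ldots<\Delta_1=0.024573\ldots<S_1(1)=0.024943\ldots.
\end{equation}
So assume that $d\ge2$ and $1\le M\le\pi d-1$. Put
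\[
n:=\max(2M+2,6),\qquad\delta:=\frac\lambda{e^{2M\lambda}-1}.
\]
Then $n$ is even, $n\le X$, and $\lambda\varepsilon/(1-\varepsilon)\le\delta<1/(2M)$.

\emph{Step 1: removal of the monotone factors.}
By Lemma~\ref{lem:beta}, the function
\[
\Psi(s):=s^{n-1/2}e^{-s}\,U(s)\Bigl(\log\frac Xs-\delta-\beta(s)\Bigr)
\]
changes sign exactly once, from positive to negative. From \eqref{eq:E},
\[
E_M(d)\ge\int_0^\infty w\Psi,
\qquad
w(s):=\frac{c\,s^{2M+2-n}\,(1-\varepsilon(s))}{\sqrt\pi\,X^{2M}(X^2+s^2)(1-e^{-s})^2}.
\]
The weight $w$ is positive and decreasing. By \eqref{eq:comparison}, it is enough to prove that $\int\Psi>0$.

\emph{Step 2: a lower bound for $\int\Psi$.}
Let $L:=\log X-\delta-\psi(n+\frac12)$. Inserting the definitions of $U$ and $V$ and integrating first in $s$, we get
\[
\int_0^\infty\Psi=\Gamma\bigl(n+\tfrac12\bigr)\int_0^1\frac{g(1-\theta)\bigl(L+\log(1+\theta)\bigr)-\frac\pi2g(\theta)}{(1+\theta)^{n+1/2}}\,d\theta.
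\]
Let $\Theta$ be a random variable with density proportional to $\theta^{-1/2}(1+\theta)^{-n-1/2}$ on $(0,\infty)$. Its first two moments are
\[
\E\Theta=\frac1{2(n-1)},\qquad\E\Theta^2=\frac3{4(n-1)(n-2)}.
\]
Lemma~\ref{lem:g} gives $\bar\chi:=\E\chi(\Theta)\in[\frac{17}{20},1]$. It also gives $\chi(\theta)\log(1+\theta)\ge\theta-2\theta^2$: for $\theta\le\frac12$ the left side is at least $(1-\frac32\theta)(\theta-\frac12\theta^2)$, and for $\theta>\frac12$ the right side is negative. We bound the term containing $g(\theta)$ by \eqref{eq:cheb}, noting that $\frac\pi2\cdot\frac52\bar g=\frac5{16}\pi^{5/2}<\frac{11}2$. It follows that $\int\Psi$ is at least a positive multiple of
\[
\bar\chi L+\E\Theta-\frac{15}2\E\Theta^2=\bar\chi L+D_n,
\qquad
D_n:=\frac{4n-53}{8(n-1)(n-2)}.
\]

\emph{Step 3: positivity of $\bar\chi L+D_n$.}
By \eqref{eq:psi}, $L>\log(X/n)-\delta-1/(24n^2)$. Recall that $X\ge4\pi$.
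\begin{itemize}
\item If $n=6$, then $\delta<\frac12$ and $L>0.23$. So $\bar\chi L>0.19>\frac{29}{160}=-D_6$.
\item If $n=8$ or $n=10$, then $\delta<1/(n-2)$ and $L>0.1$. So $\bar\chi L>0.085>\frac1{16}\ge-D_n$.
\item If $12\le n\le4d$, then $\log(X/n)\ge\log(\pi/2)$ and $L>0.3$. This suffices, because $D_n\ge-\frac1{176}$ for every even $n\ge12$.
\end{itemize}
There remains the range $n\ge12$, $n>4d$. Here $2M=n-2\ge4d$, so $2M\lambda\ge8\log\frac32>3$. Since $y/(e^y-1)<\frac16$ for $y\ge3$, we have $\delta<1/(6(n-2))$, and therefore
\[
L>\log\frac Xn-\frac1{5(n-2)}.
\]
If $n\le6d$, then $L>\log(\pi/3)-0.02>0.026$ and $\bar\chi L>\frac1{176}$. If $n>6d$, then $6d+2\le n\le2\pi d$, which forces $d\ge8$ and $n\ge50$. In that case $D_n\ge3/(8(n-2))$, while $\bar\chi L>-1/(5(n-2))$. This completes the proof of \eqref{eq:below}.

\subsection{Orders above the threshold}\label{sec:above}

We prove \eqref{eq:above}. Let $d\ge1$ and $M>m$, so that $2M>X$. Put $\kappa(r):=2r\log(1/r)/(1+r^2)$. With $\tau=\log(1/r)$ we have $\kappa=\tau\sech\tau$, so $\kappa\le1/\sqrt2$. We also need
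\begin{equation}\label{eq:kappa}
\kappa(r)\le(1-r)+\frac35(1-r)^2,\qquad r>0.
\end{equation}
For $r\le1$, the inequality $\log(1/r)\le(1-r^2)/(2r)$ gives $\kappa(r)\le(1-r)+(1-r)^2r/(1+r^2)$, which is enough. For $r\ge1$, the inequality $\log r\ge2(r-1)/(r+1)$ gives
\[
\kappa(r)\le(1-r)+(1-r)^2\,\frac{r^2+2r-1}{(1+r)(1+r^2)}.
\]
With $r=1+t$, the fraction is less than $\frac35$ exactly when $2-2t+7t^2+3t^3>0$. This holds for all $t\ge0$, and \eqref{eq:kappa} follows.

Discard the negative terms containing $\beta$ and $\lambda\varepsilon$ from \eqref{eq:E}. With $y:=X-\frac1{30}$, we obtain
\[
E_M(d)<\frac c{2X^{2M+1}}\int_0^\infty w(s)\,\frac{s^y\kappa(s/X)}{4\sinh^2(s/2)}\,ds,
\qquad
w(s):=s^{2M-y}(1-\varepsilon(s))\,a(s).
\]
We have $\varepsilon<e^{-X\lambda}\le2^{-2\pi}<\frac1{70}$ and $s\varepsilon'\le2\varepsilon$. Thus $s\varepsilon'/(1-\varepsilon)<\frac1{30}<2M-y$, and Lemma~\ref{lem:beta} shows that $w$ is increasing. By the reversed form of \eqref{eq:comparison} with $s_0=X$, and by \eqref{eq:sinh}, it is enough to prove that
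\[
J:=\frac1{\Gamma(y+1)}\sum_{i\ge1}i\int_0^\infty s^ye^{-is}\kappa(s/X)\,ds<0.
\]
The term $i=1$ is an expectation under the Gamma law whose mean and variance both equal $X+\frac{29}{30}$. By \eqref{eq:kappa}, it is at most $-\frac{29}{30X}+\frac35\frac{X+2}{X^2}$. Each term with $i\ge2$ is at most $i^{-y}/\sqrt2$. The quantities $Xi^{-y}$ decrease in $X$ for $X\ge2\pi$, and $y>6$. Hence
\[
XJ\le-\frac{29}{30}+\frac35\Bigl(1+\frac1\pi\Bigr)+\frac{2\pi}{\sqrt2}\sum_{i\ge2}i^{-6}
<-0.966+0.791+0.078<0.
\]
This proves \eqref{eq:above}.

\subsection{Length of the interval}\label{sec:length}

For $d=1$, inequality \eqref{eq:length} follows from \eqref{eq:d1}, since $e^{-2\pi}>0.0018$. Let $d\ge2$ and $j:=m-1$. Put $t(x):=(-1)^{j-1}T_j(x)$ and $y:=2j\in(X-4,X-2]$. By \eqref{eq:below},
\[
t(i)-t(i+1)=E_{j-1}(i)+E_j(i)>0\qquad\text{for all integers }i\ge d.
\]
Since $t$ tends to $0$, we get $t(d+1)>0$, and so $|I_d|=t(d)-t(d+1)<t(d)$.

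In \eqref{eq:Tj}, discard $\beta$ and apply the reversed form of \eqref{eq:comparison} to the increasing factor $a$. Using \eqref{eq:sinh} and $a(X)\le1$, we obtain
\[
t(d)<c\,\Gamma(y)X^{-y}\sum_{i\ge1}i^{1-y}\bigl(\log i+\log X-\psi(y)\bigr),
\]
where all terms of the sum are positive. For $X\ge4\pi$, \eqref{eq:psi} gives
\[
\log X-\psi(y)<\log\frac X{X-9/2}<\frac{5.6}X.
\]
The terms with $i\ge2$ add up to at most $\sum_{i\ge2}i^{6-X}\le\frac{4\pi}X\sum_{i\ge2}i^{-6}<0.22/X$. The whole sum is therefore less than $6/X$. Next, $\Gamma(y)X^{-y}$ decreases in $y$ for $y\le X$, so Stirling's inequality gives
\[
\Gamma(y)X^{-y}\le\Gamma(X)X^{-X}\prod_{i=1}^4\Bigl(1-\frac iX\Bigr)^{-1}
<2.49\,e^{1/(12X)}\sqrt{\frac{2\pi}X}\,e^{-X}
<2.51\,d^{-1/2}e^{-2\pi d}.
\]
As $c<0.345$, we conclude that
\begin{equation}\label{eq:t}
|I_d|<t(d)<0.83\,d^{-3/2}e^{-2\pi d},\qquad d\ge2.
\end{equation}

\subsection{Comparison with \eqref{eq:AP}}

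For $d=1$, the bounds in \eqref{eq:AP} are $0.0197\ldots$ and $0.0256\ldots$, so the inclusion follows from \eqref{eq:d1}. Let $d\ge2$, and put $W_d:=8\pi d^{3/2}(d+1)^{3/2}\Delta_d$. We show that $\Delta_d$ is farther than $|I_d|$ from each bound in \eqref{eq:AP}.

For the lower bound, \eqref{eq:below} and \eqref{eq:T123} give
\[
8\pi\Delta_d>8\pi S_2(d)=\int_d^{d+1}\Bigl(\ell_x-\frac{10}3-\frac{35(\ell_x-97/21)}{256x^2}\Bigr)\frac{dx}{x^3}.
\]
Here $\ell_x-97/21<x$ and $\ell_x\ge\ell_d+1-d/x$. The average of $1-d/x$ with weight $x^{-3}$ on $[d,d+1]$ is at least $1/(3(d+1))\ge2/(9d)$. The total weight is $(2d+1)/(2d^2(d+1)^2)$, which exceeds $(d(d+1))^{-3/2}$. Since $\frac29-\frac{35}{256}>\frac1{12}$, we get
\[
W_d-\Bigl(\ell_d-\frac{10}3\Bigr)>\frac1{12d}.
\]

For the upper bound we keep one more term in the argument of \cite[Section~4]{AP}. The recurrence \eqref{eq:rec} gives the increment identity used there,
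\[
W_k-W_{k-1}=8\pi k^3\aC(k)\cdot2\sum_{i\ge2}\binom{3/2}{2i}k^{-2i},\qquad k\ge2.
\]
All terms are positive and $\aC(k)>8/(3\pi)$, so $W_k-W_{k-1}>\frac1k+\frac7{24k^3}$. By \eqref{eq:AP}, $W_k-H_k\to6\log2-\frac{10}3$. Summing over $k>d$ gives
\[
H_d+6\log2-\frac{10}3-W_d>\frac7{48(d+1)^2}.
\]

Both gaps exceed $1/(7(d+1)^2)$. Thus the distance from $\Delta_d$ to either bound in \eqref{eq:AP} exceeds $d^{-3/2}/\bigl(56\pi(d+1)^{7/2}\bigr)$. For $d\ge2$ this is larger than $d^{-3/2}e^{-2\pi d}$, and hence larger than $|I_d|$. Since $\Delta_d\in I_d$, the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Proofs of Corollary~\ref{cor:alpha} and Proposition~\ref{prop:critical}}\label{sec:last}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
If $M<\lfloor\pi d\rfloor$, then $M<\lfloor\pi i\rfloor$ for all $i\ge d$. Hence
\[
(-1)^MR_M(d)=\sum_{i\ge d}E_M(i)>0.
\]
Formula \eqref{eq:binet} is \eqref{eq:E} with $\varepsilon$ replaced by $0$. The argument of Subsection~\ref{sec:above} applies without change to that integral, and it gives $(-1)^MR_M(d)<0$ for $M>m$. The truncations of orders $m-2$ and $m-1$ differ by $|T_{m-1}(d)|$. This is bounded by \eqref{eq:t} when $d\ge2$, and $|T_2(1)|<0.0005<e^{-2\pi}$. Finally, $m\ge3$ for every $d$, so the orders $M=1,2$ give \eqref{eq:alpha-low}.
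\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Let $s$ have the Gamma law with shape $2M+1=X+O(1)$, and put $\tau:=\log(X/s)$. Formula \eqref{eq:E} becomes
\[
E_M(d)=\frac{c\,\Gamma(2M+1)}{2X^{2M+1}}\;
\E\Bigl[\frac{a(s)\sech\tau}{(1-e^{-s})^2}\Bigl\{(1-\varepsilon(s))(\tau-\beta(s))-\lambda\varepsilon(s)\Bigr\}\Bigr].
\]
The expression under the expectation is $O(1+s^{-2})$, uniformly in $d$. So the event $s\notin[X/2,2X]$ contributes an exponentially small amount. On $[X/2,2X]$, Lemma~\ref{lem:beta} and the definition of $\varepsilon$ give
\[
\frac{a(s)}{(1-e^{-s})^2}=1+O(X^{-1}),\qquad
\beta(s)=O(X^{-2}),\qquad
\varepsilon(s)=e^{-2\pi}+O(X^{-1}).
\]
Also, $\lambda=2\pi/X+O(X^{-2})$, $\sech\tau=1+O(\tau^2)$, and $\E|\tau|^k=O(X^{-k/2})$ for $k\le3$. Finally,
\[
\E\tau=\log X-\psi(2M+1)=\frac{X-2M-1/2}X+O(X^{-2}).
\]
The expectation is therefore
\[
(1-e^{-2\pi})\,\E\tau-\frac{2\pi e^{-2\pi}}X+O(X^{-3/2})
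=\frac{1-e^{-2\pi}}{\pi d}\Bigl(\pi d-M-\vartheta+O(d^{-1/2})\Bigr).
\]
By Stirling's formula, $\Gamma(2M+1)X^{-2M-1}=d^{-1/2}e^{-2\pi d}(1+O(d^{-1}))$. This proves the asymptotic formula. At $M=\lfloor\pi d\rfloor$, the number $\pi d-M$ is the fractional part of $\pi d$, which is equidistributed in $[0,1)$. This gives the two densities. Applying the formula to both terms of $|I_d|=E_{m-2}(d)+E_{m-1}(d)$ gives the last assertion.
\end{proof}

\end{document}
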